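\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Spontaneous tours of correlated memories in auto--associative networks with fast synaptic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Torres, Cortes and Marro suggested that fast presynaptic noise may keep a Hebbian network wandering among the memories of one class. We decide when this can happen in their model, with sequential updating, without stimulus and at a pace independent of the network size, if the depression probability may be any function of the overlaps. We assume that depression reverses the sign of a synapse and that the temperature is low. For three or more linearly independent patterns, fixed in number and arbitrarily correlated, the only obstruction is an explicit kind of reflection symmetry. In its absence, a suitably designed smooth depression probability makes the network visit the members of each class in any prescribed periodic order, for an exponentially long time. In its presence no choice does. This holds for the exponential flip rate, and for the Glauber rate if the patterns are stable. For the Glauber rate we extend the construction to an extensive number of independent classes of stable patterns, with common generic statistics, at small load.
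\end{abstract}

\section*{Introduction and model}

Synapses fluctuate much faster than the activity that they carry, and one would like to know which computations owe something to this noise. Torres, Cortes and Marro \cite{TCM,CTMGK} studied a Hebbian network in which synapses are depressed with a probability $\zeta$ that depends on the overlaps with the stored patterns. For one choice of $\zeta$ they found that a weak stimulus moves the network from one memory to another. They ended by proposing that suitable fast noise could keep the network circulating within a class of correlated memories, and that this could be a mechanism of categorization; see also \cite{algo}.

Spontaneous jumping has been observed in this model when all the neurons, or a finite fraction of them, are updated at once \cite{hop,partial}. Other models obtain it from asymmetric delayed couplings \cite{SK}, slow synaptic variables \cite{pantic} or an oscillating inhibition \cite{rec}, and changes of gain can select among such sequences \cite{KCL}. The model of \cite{TCM} has symmetric learned weights, sequential updating, no clock and no slow variable other than the neurons. We show that it can nevertheless tour its memories in any order, unless a reflection symmetry of the patterns forbids this. The function $\zeta$ that we construct depends on the statistics of the patterns and on the desired order, and it is not monotone in the activity.

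Several ideas in the proof come from control theory. That one input can steer many units which receive it with different strengths goes back to Sontag and Sussmann \cite{SS}, for additive inputs. Analytic controls with controllable linearization appear in \cite{sontag}, and stabilization by time--dependent output feedback is a problem posed by Brockett \cite{brockett}.

Consider $N$ neurons $s_i=\pm1$ and $M$ binary patterns, and write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. The overlap vector is $m=N^{-1}\sum_i s_i\xi_i$. The synapse from $j$ to $i$ has intensity $\overline w_{ij}x_j$, where $\overline w_{ij}=\xi_i\cdot\xi_j/N$. Given the neurons, the $x_j$ are independent, with
\begin{equation}
\Pr(x_j=-\Phi)=\zeta(m),\qquad \Pr(x_j=1)=1-\zeta(m). \label{noise}
\end{equation}
We take $\Phi>0$, as in the switching experiments of \cite{TCM}. In the limit of fast noise, neuron $i$ flips at the averaged rate
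\begin{equation}
\bar c_i=\mathbb E\,\Psi\Big(2T^{-1}s_i\sum_{j\ne i}\overline w_{ij}x_js_j\Big). \label{rate}
\end{equation}
We treat the \textit{exponential} rate $\Psi(v)=e^{-v/2}$ of \cite{TCM} and the \textit{Glauber} rate $\Psi(v)=2/(1+e^v)$. For fixed $M$ the field has variance $O(1/N)$, so that $\bar c_i=\Psi(2bs_i\,\xi_i\cdot m)+O(1/N)$ with the \textit{gain}
\begin{equation}
b=\frac{1-(1+\Phi)\zeta(m)}{T}\in\Big[-\frac{\Phi}{T},\frac1T\Big]. \label{gain}
\end{equation}
For smooth $\zeta$, the effective rate used in \cite{TCM} has the same form.

As usual \cite{RKH}, we group the neurons into sublattices, on each of which $\xi_i=\pm\sigma_k$ for a fixed $\sigma_k\in\{\pm1\}^M$. Assume that the sublattice fractions converge as $N\to\infty$, and let $\rho_1,\dots,\rho_d$ be the nonzero limits. Let $\eta_N$ be $N^{-1/2}$ plus the largest difference between a fraction and its limit. We assume throughout that the patterns are linearly independent, in the sense that their correlation matrix $C=\sum_k\rho_k\sigma_k\sigma_k^{\top}$ is invertible.

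Let $u_k$ be the mean of $\pm s_i$ over the neurons with $\xi_i=\pm\sigma_k$. In the limit, $m=Pu:=\sum_k\rho_ku_k\sigma_k$, the fields are $h_k=\sigma_k\cdot Pu$, and
\begin{equation}
\dot u_k=f_k(u,b):=\phi(bh_k)-u_k\,\psi(bh_k). \label{ode}
\end{equation}
Here $(\phi,\psi)=(2\sinh,2\cosh)$ for the exponential rate and $(\phi,\psi)=(2\tanh,2)$ for the Glauber rate. Pattern $\mu$ is the state $u^\mu=(\sigma_k^\mu)_k$, with overlap vector $p^\mu=Pu^\mu=Ce_\mu$. We shall use the following standard fact \cite{DN}. If $\zeta$ is smooth, then for all $t_1,\epsilon>0$ there is $c>0$ such that, for large $N$ and any initial state, the network stays within $\epsilon$ of the solution of (\ref{ode}) up to time $t_1$ with probability at least $1-e^{-cN}$.

The particular $\zeta$ of \cite{TCM} depends only on $|m|$. In that case $b\,m=\nabla G(m)$ for some function $G$, and $\sum_k\rho_k\int_0^{u_k}\operatorname{artanh}v\,dv-G(Pu)$ has time derivative
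\[
-\sum_k\rho_k\,\psi(bh_k)\,(\operatorname{artanh}u_k-bh_k)(u_k-\tanh bh_k),
\]
which is negative except at fixed points. Such a noise therefore produces no cycle. The question is what other functions $\zeta$ can do.

\section*{Discussion of the main results}

A hyperplane $n^\perp\subset\R^M$ is a \textit{mirror} if the orthogonal reflection in it permutes the pairs $\pm\sigma_k$ and preserves their weights. The mirror is \textit{simple} if the pairs not contained in it form a single orbit, that is, one pair along $n$ or two pairs that are exchanged. A \textit{wall} is any mirror for the Glauber rate, and a simple mirror for the exponential rate. The reflection commutes with $C$, so $n\cdot p^\mu$ has the sign of $n_\mu$. Accordingly, a wall \textit{separates} patterns $\mu$ and $\nu$ if $n_\mu n_\nu<0$.

A point $u\in\R^d$ is \textit{regular} if the numbers $|h_k|$ are nonzero and distinct. Pattern $\mu$ is regular if $u^\mu$ is. It is \textit{stable} if $\sigma_k^\mu\,(\sigma_k\cdot p^\mu)>0$ for all $k$, as for a strict fixed point of the Hopfield model at $T=0$. A sufficient condition is $\sum_{\nu\neq\mu}|C_{\mu\nu}|<1$.

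An \textit{itinerary} is a periodic sequence $\mu_1,\mu_2,\dots$ of patterns, repetitions being allowed. Its \textit{class} is the set of patterns that occur in it. Let $\Pi$ parametrize the periodic polygonal path $0\to p^{\mu_1}\to0\to p^{\mu_2}\to\cdots$. We say that the network \textit{tours} the itinerary with accuracy $\epsilon$ and pace $\tau$ if $|m(t)-\Pi(\vartheta(t))|\le\epsilon$, where $\vartheta$ is continuous and increasing and covers a full period of $\Pi$ in each time interval of length $\tau$. Each pattern of the class is then retrieved in its turn with overlap at least $1-\epsilon$. For small $\epsilon$, no other pattern is.

\begin{theorem}
Fix $M\ge3$, $\Phi>0$ and one of the two rates.

(a) Let itineraries with disjoint classes be given, such that no wall separates two patterns of the same class. For the Glauber rate, assume that the patterns in these classes are stable. For every $\epsilon\in(0,1/2)$ there are $T_0,\tau>0$ with the following property. For each $T<T_0$ there is a smooth even function $\zeta:\R^M\to(0,1)$, independent of $N$, for which (\ref{ode}) has an exponentially stable periodic orbit for each itinerary. There are $r,c>0$ such that, for large $N$, the network started within distance $r$ of that orbit tours the itinerary with accuracy $\epsilon$ and pace $\tau$ up to time $e^{cN}$, with probability at least $1-e^{-cN}$. If a pattern $\mu$ of the class is regular, the orbit contains $\theta u^\mu$ for all $\theta\in[\epsilon,1-\epsilon]$.

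(b) Let $n^\perp$ be a wall, and let $T,a>0$. There is $c>0$ such that, for any function $\zeta$, even one depending on $N$, and any initial state with $n\cdot m\ge a$, one has $n\cdot m>0$ up to time $c\log(1/\eta_N)$ with probability tending to one. In particular, no tour of small accuracy $\epsilon$ and bounded pace contains two patterns separated by a wall.
\end{theorem}

The last assertion of (a) gives class identification. A \textit{cue of quality $\theta$} is obtained by reversing each bit of a pattern independently with probability $(1-\theta)/2$. Its state is close to $\theta u^\mu$, so it starts the tour of the class to which the pattern belongs.

Walls are exceptional. If the weights $\rho_k$ are distinct, a mirror exists only if one $\sigma_k$ is orthogonal to all the others. Generic correlated patterns therefore have none. The usual test cases, however, are symmetric. For the stripe patterns $\sigma_k=2e_k-(1,\dots,1)$ used in \cite{CTMGK}, with stripes of equal width, each $(e_\mu-e_\nu)^\perp$ is a simple mirror, and no tour of two or more patterns exists. If the widths are distinct and $M\ne4$, there is no mirror at all. For independent unbiased patterns the mirrors are $e_\mu^\perp$ and $(e_\mu\pm e_\nu)^\perp$. Tours of two or more patterns are then impossible with the Glauber rate, whereas with the exponential rate they are possible exactly when $M\ge4$.

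Our second result concerns many classes. Let $\rho$ be a probability law on $\{\pm1\}^M$ that is invariant under a global change of sign. Store $Q$ classes of $M$ patterns each, by drawing the vector $\xi_i$ of each class from $\rho$, independently for all neurons and classes.

\begin{theorem}
Take the Glauber rate, $M\ge3$ and $\Phi>0$. Assume that the $M$ patterns described by $\rho$ are linearly independent, stable and regular, and that $\rho$ has no mirror. Fix an itinerary through these $M$ patterns and $\epsilon\in(0,1/2)$. There are $T_0,\tau>0$ and, for each $T<T_0$, constants $\alpha,c>0$ and a smooth even function $\zeta:\R^M\to(0,1)$ with the following property. Let $QM\le\alpha N$, and evaluate $\zeta$ in (\ref{noise}) at the overlap vector of the class for which this vector is longest. Start from a cue of quality $\theta\in[\epsilon,1-\epsilon]$ for any stored pattern. Then, for large $N$, the network tours the class of that pattern with accuracy $\epsilon$ and pace $\tau$ up to time $e^{cN}$, while the vector of all other overlaps has length at most $\epsilon$. This has probability at least $1-e^{-cN}$ over patterns, cue and dynamics.
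\end{theorem}

The hypotheses hold for an open dense subset of the laws with $\sum_{\nu\ne\mu}|C_{\mu\nu}|<1$ for all $\mu$.

We first prove Theorem 1(b). For part (a) we treat $b$ as a free real function of time and construct a periodic solution of (\ref{ode}). We then stabilize it using only the overlaps, and finally remove its self--crossings, so that $b$ can be read off from $m$.

\paragraph{Walls cannot be crossed.}
Let $n^\perp$ be a mirror and let $n\cdot Pu=0$. The terms of $\sum_k\rho_k(n\cdot\sigma_k)\phi(bh_k)$ cancel by symmetry. Moreover, $|h_k|$ takes a common value $h_o$ on each orbit $o$ of pairs not contained in the mirror. Hence
\begin{equation}
n\cdot Pf=-\sum_o\psi(bh_o)\,a_o,\qquad a_o=\sum_{k\in o}\rho_k(n\cdot\sigma_k)u_k,\qquad \sum_oa_o=0. \label{normal}
\end{equation}
This vanishes if $\psi$ is constant or if there is only one orbit, that is, on a wall. Since $f$ is smooth and $b$ is bounded, the drift of $X=n\cdot m$ in the finite network is at most $L(|X|+\eta_N)$ in absolute value, with $L$ independent of $\zeta$.

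Stop the process $e^{Lt}X$ when $X\le0$. Up to time $(2L)^{-1}\log(1/\eta_N)$, its drift lowers it by at most $\eta_N^{1/2}$. Its martingale part has variance $O(e^{2Lt}/N)=O(\eta_N)$. Doob's inequality proves Theorem 1(b).

\paragraph{Everything else can be crossed.}
We start from an elementary fact.

\begin{lemma}
If $c_1,\dots,c_d>0$ are distinct, the $2d$ odd functions $\phi(\lambda c_k)$ and $\lambda\phi'(\lambda c_k)$ of $\lambda$ are linearly independent.
\end{lemma}

\begin{proof}
No odd Taylor coefficient of $\sinh$ or $\tanh$ vanishes. A linear relation thus gives $\sum_k(a_k+ja_k'/c_k)c_k^j=0$ for all odd $j$. Letting $j\to\infty$ shows that the coefficients vanish, starting from the largest $c_k$.
\end{proof}

Call $u\in(-1,1)^d$ \textit{free} if the positive combinations of the vectors $f(u,b)$, $b\in\R$, fill $\R^d$. This is an open condition. At a free point, choose finitely many gains whose velocities span $\R^d$ and sum to zero with positive coefficients $a_j$. Applying these gains in succession for times near $sa_j$ covers a ball whose radius is of order $s$ and whose center is displaced by $o(s)$. Hence any two sufficiently close points can be joined by a short path with piecewise constant gain. In a connected open set of free points we can therefore go exactly from any point to any other, staying as close as we like to a prescribed curve.

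For the exponential rate, every regular point of $(-1,1)^d$ is free. Indeed, $f_k=(1-u_k)e^{bh_k}-(1+u_k)e^{-bh_k}$. In a nonzero combination $\sum_ka_kf_k$, the term with the largest $|h_k|$ dominates as $b\to\pm\infty$, and it has opposite signs in these two limits.

The regular points of $\R^d$ form finitely many open convex cones, which we call \textit{cells}. Each mirror is among the hyperplanes $h_k=0$ or $h_k=\pm h_l$ that bound the cells. For both rates,
\begin{equation}
f_k(\kappa v,\lambda/\kappa)\longrightarrow\phi(\lambda\,\sigma_k\cdot Pv)\qquad(\kappa\to0), \label{limit}
\end{equation}
locally uniformly. For regular $v$, the limiting vectors span $\R^d$ by Lemma 1, and they are odd in $\lambda$. So $\kappa v$ is free for all small $\kappa$, uniformly for $v$ in a compact subset of a cell. Fix a small ball $\mathcal B\subset(-1,1)^d$ about the origin on which $|Pu|<\epsilon/8$. Among the free points of a cell that lie in $\mathcal B$, one connected component contains $\kappa v$ for each $v$ in the cell and all small $\kappa$. We call it the \textit{core} of the cell. Since $f(u,0)=-2u$, zero gain takes every point of the cell into the core.

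\begin{lemma}
If no wall lies between two cells, any point of the core of the first can be steered to any point of the core of the second within $\mathcal B$.
\end{lemma}

\begin{proof}
It suffices to take two cells with a common facet in $\{n\cdot Pu=0\}$, where $n^\perp$ is not a wall and $|n|=1$, and to pass from the core of the first into the second. Choose $v$ in the facet so that $m=Pv$ is generic in $n^\perp$. Then two of the vectors $\pm\sigma_k$ have the same product with $m$ only if they have the same projection on $n^\perp$. As they have equal length, they must then be equal or be reflections of each other.

Suppose that $\sum_k\rho_k(n\cdot\sigma_k)\phi(\lambda h_k)=0$ for all $\lambda$, and orient the $\sigma_k$ so that $h_k\ge0$. By Lemma 1, $\sum_{k:\,h_k=c}\rho_k\,n\cdot\sigma_k=0$ for every $c>0$. Thus a vector $\sigma_k$ with $h_k>0$ either lies in $n^\perp$ or has a reflected partner of the same weight. A vector with $h_k=0$ is parallel to $n$. So $n^\perp$ is a mirror.

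If $n^\perp$ is not a mirror, the limiting field in (\ref{limit}) is therefore transverse to the facet at $v$ for some $\lambda$. After changing the sign of $\lambda$ if necessary, its flow carries a point $v_1$ of the first cell into the second. For small $\kappa$, the gain $\lambda/\kappa$ does the same to the core point $\kappa v_1$, in a time of order $\kappa$.

It remains to treat the exponential rate and a mirror with at least two orbits $o,o'$. For each orbit, the matrix $\sum_{k\in o}\rho_k\sigma_k\sigma_k^\top$ commutes with the reflection, so it has $n$ as an eigenvector, with eigenvalue $\gamma_o>0$. Put $e^o_k=(n\cdot\sigma_k)/\gamma_o$ for $k\in o$ and $e^o_k=0$ otherwise, so that $Pe^o=n$. The point
\[
u_k=\sigma_k\cdot C^{-1}m+s\,(e_k^o-e_k^{o'})
\]
has $Pu=m$ and $a_o=-a_{o'}=s$, while the other orbits contribute nothing to (\ref{normal}). Since $h_o\ne h_{o'}$, the normal velocity at $b=1$ is a nonzero multiple of $s$. Taking $m$ and $s$ small, we cross the facet in either direction inside $\mathcal B$. For this rate, all points of a cell in $\mathcal B$ belong to its core.
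\end{proof}

\paragraph{A periodic solution.}
Along a solution of (\ref{ode}) write $A=\partial_uf$, $B=\partial_bf$ and $D=\operatorname{diag}\psi(bh_k)$. Note that $Ay=-Dy$ when $Py=0$. The solution is \textit{flexible} on a time interval if $\dot y=Ay+Ba(t)$ can be steered there from any vector to any other by an input $a(t)$. Equivalently, the vectors $Y(t)^{-1}B(t)$ span $\R^d$, where $\dot Y=AY$. The input may then be taken smooth and compactly supported. For use in Theorem 2, put
\[
\ell=b\sum_k\rho_k\,\phi'(bh_k).
\]
We shall use parametric transversality in the following form \cite{hirsch}. If a smooth map of $j$ time variables and finitely many parameters is a submersion in the parameters, then for almost all parameters it misses any given countable union of submanifolds of codimension greater than $j$.

\begin{lemma}
For each itinerary in Theorem 1(a), equation (\ref{ode}) has a smooth periodic solution $(u(t),b(t))$ which tours it with accuracy $\epsilon/2$. Its period consists of closed intervals on which $b=0$, called descents, alternating with open intervals, called transfers. Each visit to a pattern ends with a descent. For a regular pattern $\mu$, this descent contains $\theta u^\mu$ for $\epsilon\le\theta\le1-\epsilon$. Furthermore:
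\begin{enumerate}
\item[(i)] $m\ne0$ and $\dot m\neq0$ at all times, and $\oint\ell\,dt<0$;
\item[(ii)] on each transfer the solution is analytic, and it is flexible on every subinterval;
\item[(iii)] each transfer contains a compact interval $J$ on which $PB\wedge\dot m\not\equiv0$. For the exponential rate, the only solution on $J$ of $\dot y=-Dy-\gamma(t)f$ with $Py\equiv0$, where $\gamma$ is any scalar function, is $y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The path.} The walls divide $\R^M$ into chambers. The vectors $p^\mu$ of the class lie weakly on one side of each wall, so a wall through their barycenter contains them all. A chamber whose closure contains the barycenter thus contains all of them in its closure. We use only cells over this chamber. Their cores communicate by Lemma 2.

For each $\mu$ in the class, choose such a cell with $u^\mu$ in its closure, and a point $v$ of this cell near $u^\mu$. Take $v=u^\mu$ if $\mu$ is regular. Choose $\kappa$ with $\kappa v$ in the core, and a point $a^\mu$ close to $u^\mu$ on the segment $[\kappa v,u^\mu)$. This segment lies in the cell. For the exponential rate it consists of free points, so we can follow it closely and arrive at $a^\mu$. For the Glauber rate, stability gives $f\to2(u^\mu-u)$ near the segment as $b\to\infty$. For a large constant gain, the solution through $a^\mu$, run backwards, therefore follows the segment into the core. In both cases $a^\mu$ is reached exactly from the core. The descent starts at $a^\mu$ and ends at a core point $\kappa'a^\mu$ with $\kappa'<\epsilon$. Lemma 2 joins these excursions into a closed path.

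By Lemma 1, the vectors $(f,\kappa\ell)$ at $\kappa v$ also positively span $\R^{d+1}$ for small $\kappa$. The argument given for free points, applied to the pair $(u,\kappa\int\ell\,dt)$, yields a closed loop in the core with $\oint\ell\,dt<0$. We insert enough copies of it to make the total integral negative.

\textit{The interval $J$.} In each transfer, steer to a core point $u^*$ whose coordinates have distinct absolute values. Choose a compact interval $I$ of gains, around zero, on which $Pf(u^*,b)\ne0$. Let $b$ run linearly through $I$ during a short time interval $J$, and then rejoin the path inside the core.

The vectors $B(u^*,b)$, $b\in I$, span $\R^d$. Otherwise some combination $\sum_ka_kf_k$ would be constant in $b$ on $I$, hence on $\R$, and its odd part would contradict Lemma 1. So the solution is flexible on $J$ if $J$ is short. Also, $PB$ cannot be parallel to $Pf$ throughout $I$, since both would then stay on one line.

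For the last assertion of (iii), $Py\equiv0$ implies $PDy=-\gamma Pf$. Hence $\gamma=O(|y|)$, and $y$ is nearly constant on a short $J$. If the assertion failed for arbitrarily short $J$, a limit would give a vector $y\ne0$ with $PDy\wedge Pf(u^*,b)=0$ on $I$, and hence for all real $b$. The function $PDy=2\sum_k\rho_ky_k\sigma_k\cosh(bh_k)$ is even in $b$ and is not identically zero. The even and odd parts of $Pf$ would thus be parallel:
\[
\Big(\sum_k\rho_k\sigma_k\sinh bh_k\Big)\wedge\Big(\sum_k\rho_ku_k^*\sigma_k\cosh bh_k\Big)\equiv0 .
\]
Orient and order the $\sigma_k$ so that $h_1>h_2>\dots>0$. As $b\to\infty$, the leading term on the left is $\frac14\rho_1\rho_2(u_2^*-u_1^*)e^{b(h_1+h_2)}\,\sigma_1\wedge\sigma_2$, which is nonzero. This is a contradiction. By compactness, (iii) and flexibility on $J$ persist under uniformly small changes of $(u,b)$ on $J$.

\textit{Analytic gains.} On a transfer, fix a positive analytic function $\chi$ that vanishes to infinite order at both ends. By the Weierstrass theorem, we can approximate the gain by $\chi$ times a polynomial, boundedly in $L^1$ and uniformly on $J$. By flexibility, the endpoint of the transfer is a submersive function of finitely many perturbations of the same form. The implicit function theorem then restores the endpoint exactly. The new solution is smooth and periodic, with unchanged descents. On a transfer, $Y^{-1}B$ is analytic and spans $\R^d$, so it does so on every subinterval. This is (ii).

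\textit{Nonzero velocity.} We claim that the set $Z$ of pairs $(u,b)$ with $Pu=0$ or $Pf=0$ has codimension at least two. For fixed $u\in(-1,1)^d$, the map
\[
\omega\longmapsto\sum_k\rho_k\sigma_k\big[\phi(\sigma_k\cdot\omega)-u_k\psi(\sigma_k\cdot\omega)\big]
\]
is the gradient of a coercive function on $\R^M$ with positive definite Hessian. It has a unique zero $\omega(u)$, which is analytic in $u$. The equation $Pf=0$ says that $\omega(u)=b\,Pu$. When $Pu\ne0$, this determines $b$ and requires $\omega(u)\wedge Pu=0$.

The last equation does not hold identically. Indeed, $u_k=\tanh(\sigma_k\cdot\omega)$ gives $\omega(u)=\omega$, while $Pu$ tends to one fixed nonzero vector as $\omega\to\infty$ in an open cone of directions. A proper analytic subset has positive codimension, so the claim follows.

Near the descents the solution avoids $Z$. On the remaining compact part of a transfer, (ii) shows that $(u(t),b(t))$ is a submersive function of finitely many perturbations of the above form that keep the endpoint fixed. A small generic perturbation avoids $Z$, which completes (i).
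\end{proof}

\paragraph{Stabilization by the overlaps.}
Suppose that the gain along such a solution is the restriction of a function $b(m)$, with gradient $g(t)$ at $m(t)$. The linearized dynamics is then
\begin{equation}
\dot y=Ay+B\,(g\cdot Py),\qquad\text{where}\quad g\cdot\dot m=\dot b. \label{lin}
\end{equation}
One solution is $y=f=\dot u$, which gives the trivial Floquet multiplier. The difficulty is that the noise sees only $M$ of the $d$ coordinates.

\begin{lemma}
Let the solution of Lemma 3 be traversed $d$ times. There is a smooth $g(t)$, periodic over these $d$ laps and with $g\cdot\dot m=\dot b$, for which all nontrivial multipliers of (\ref{lin}) lie strictly inside the unit circle.
\end{lemma}

\begin{proof}
Write $g=g_0+g_1$, with $g_0=\dot b\,\dot m/|\dot m|^2$ and $g_1\perp\dot m$. In each lap, $g_1$ will be supported inside one interval $J$. Let $y^\perp$ be the component of $Py$ orthogonal to $\dot m$. Put $E(t)=\R f$ for the exponential rate and $E(t)=\R f+\ker P$ for the Glauber rate. These subspaces are carried into each other by (\ref{lin}), whatever $g_1$ is. For the Glauber rate, $\dot y=-2y$ on $\ker P$. It is therefore enough to obtain a contraction on $\R^d/E$.

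Take a solution $y\notin E$ with $g_1=0$. Then $y^\perp(t')\ne0$ at some interior time $t'$ of $J$. For the Glauber rate this is immediate. For the exponential rate, $Py=\gamma\dot m$ on $J$ would make $y-\gamma f$ a nonzero solution of the kind excluded by (iii). By (iii) and analyticity, there is a later interior time $t''$ of $J$ at which $PB$ is not parallel to $\dot m$.

The term containing $g_0$ does not affect flexibility. So a smooth additional input $a(t)$, supported in $(t',t'')$, steers $y(t')$ to $y(t'')=B(t'')$. The vector $y^\perp$ is nonzero at both ends. In between, by (ii), it is a submersive function of perturbations of $a$ that preserve $y(t'')$. It has $M-1\ge2$ components, so for a generic small perturbation it never vanishes. The choice $g_1=a\,y^\perp/|y^\perp|^2$ then produces exactly this input.

Just after $t''$, choose a smooth $q(t)\perp\dot m$ with $q\cdot PB=1$, and let $g_1$ be $-q$ times a narrow bump of integral $s$. As the bump narrows, the propagator across it tends to
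\[
\exp(-sBq^\top P)=1-(1-e^{-s})Bq^\top P .
\]
As $s\to\infty$, this tends to a projection that annihilates $B(t'')$.

Thus every vector of $\R^d/E$ is annihilated by some limit of one--lap propagators. Choose such limits successively, each annihilating a nonzero vector in the image of the product of the previous ones, as long as there is one. The product of $d$ of them is zero. Sufficiently close actual propagators have a product of norm less than one.
\end{proof}

\paragraph{The depression probability.}
Take the $d$--fold solutions for all the itineraries. For each pattern that occurs, select one of its descents and call it \textit{pinned}. We perturb the gains smoothly inside the transfers, keeping the pinned descents unchanged. By (ii), this constraint is a submersion. It also keeps the solutions periodic. We want $m(t)\ne\pm m(t')$ for all distinct times $t,t'$, on the same solution or on different ones.

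Consider first the pairs of times that are close to each other, or close to the same descent, or both close to pinned descents. For these the condition already holds, and it persists under small perturbations. This is because $m$ and $\dot m$ do not vanish, descents are radial, and the pinned descents lie near the distinct lines $\R p^\mu$.

The other pairs lie in a compact set. In each of them one time, say $t$, is outside the pinned descents. Choose short subintervals of transfers just before and just after $t$, or just before and just after the descent that contains $t$, so that $t'$ lies outside their span. By (ii), a perturbation on the first moves $u(t)$ in any direction, and one on the second cancels the effect. Hence $m(t)\pm m(t')$ is a submersive function of finitely many admissible perturbations. Since $M>2$, a generic small perturbation makes it nonzero for all these pairs.

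We restore $g\cdot\dot m=\dot b$ by adding a small multiple of $\dot m$ to $g$. If the perturbation is small in $C^1$, then the conclusion of Lemma 4 and property (i) still hold, and the accuracy is better than $3\epsilon/4$.

The curves $\pm m(t)$ are now embedded and disjoint. In a thin tube around each curve $m(t)$, define
\[
b\big(m(t)+v\big)=b(t)+g(t)\cdot v,\qquad v\perp\dot m(t).
\]
Cut this off smoothly, and extend it by $b(-m)=b(m)$ and by zero elsewhere. This function is bounded and does not depend on $T$. For $T<T_0:=\min(1,\Phi)/\sup|b|$, the function
\[
\zeta(m)=\frac{1-Tb(m)}{1+\Phi}
\]
takes values in $(0,1)$. With this $\zeta$, our solutions are periodic orbits of the autonomous equation (\ref{ode}), and their linearization is (\ref{lin}). They are thus exponentially stable.

Consequently there are $t_1$ and $K$ such that, for all small $r$, a solution starting within $r$ of an orbit follows it within $Kr$ up to time $t_1$, and ends within $r/4$ of it. By the standard fact quoted after (\ref{ode}), the network follows the orbit within $2Kr$ and ends within $r$ of it, except with probability $e^{-c'N}$. The Markov property and a union bound over $e^{c'N/2}$ time intervals prove Theorem 1(a).

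\paragraph{Extensively many classes.}
We now prove Theorem 2, using the function $\zeta$ just constructed for $\rho$. Let $\xi_i$ and $m$ refer to the class of the cue. Let $\xi_i'$ and $z$ collect the bits and the overlaps of all other classes. The vectors $\xi'_i$ are independent, centered and uniformly sub--Gaussian. Their covariance $\mathbf C$ is block diagonal with blocks $C$. For the Glauber rate, $Pf$ depends only on $m$ and $b$. We compare the network with the system
\begin{equation}
\dot m=Pf,\qquad \dot z=(-2+\ell\,\mathbf C)z,\qquad b=b(m). \label{skew}
\end{equation}
Here $z(t)=\exp\big(-2t+\mathbf C\int_0^t\ell\big)z(0)$. Since $\oint\ell\,dt<0$ and $0\le\mathbf C\le M$, the orbit $(m(t),0)$ is exponentially stable. The constants $t_1$ and $K$ above can be chosen independently of $Q$. The orbit avoids $m=0$, so near it the class of the cue has the longest overlap vector.

Below, $L$ denotes constants independent of $N$, $\alpha$ and $r$. We write $\|a\|$ for the root mean square of $a_1,\dots,a_N$. For any fixed set $\Lambda$ of neurons, the standard covariance estimate \cite{versh} states that
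\[
\Big|\sum_{i\in\Lambda}(\xi'_i\xi_i'^{\top}-\mathbf C)\Big|\le L\Big(\sqrt{|\Lambda|(\alpha N+t)}+\alpha N+t\Big)
\]
in operator norm, with probability at least $1-2e^{-t}$. Together with the sub--Gaussian bound for sums and a union bound, this gives the following facts, outside an event of exponentially small probability.
\begin{itemize}
\item On each set $\Lambda=\{i:\xi_i=\sigma\}$, the quantities $|\Lambda|/N$, $N^{-1}\sum_\Lambda\xi_i'$ and $N^{-1}\sum_\Lambda\xi'_i\xi_i'^{\top}$ are within $L\sqrt\alpha$ of $\rho(\sigma)$, $0$ and $\rho(\sigma)\mathbf C$, respectively.
\item For a given $\gamma\in(0,1)$, every set with $|\Lambda|\le\gamma N$ has $|N^{-1}\sum_\Lambda\xi'_i\xi_i'^{\top}|\le L(\alpha+\gamma\log(e/\gamma))$.
\end{itemize}
The first fact implies that $|N^{-1}\sum_i(\xi_i,\xi_i')a_i|\le L\|a\|$ for all $a$. It also implies that the Hebbian matrix has bounded norm. As its rank is at most $\alpha N$, we get $N^{-1}\sum_{ij}\overline w_{ij}^2\le L\alpha$. This bounds the mean variance of the fields in (\ref{rate}), and the omitted self--coupling is at most $\alpha$. Hence the drift of $s_i$ is
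\[
-2s_i+\phi(b\,\xi_i\cdot m)+b\,\phi'(b\,\xi_i\cdot m)\,\xi'_i\cdot z+R_i+e_i,
\]
where $\|e\|\le L\sqrt\alpha$ and $|R_i|\le L\min(|\xi'_i\cdot z|,|\xi'_i\cdot z|^2)$.

If $|z|\le2Kr$, at most $LrN$ neurons have $|\xi_i'\cdot z|>\sqrt r$. Applying the second fact to these neurons gives $\|R\|\le Lr\sqrt{\alpha+r\log(1/r)}$. By the first fact, the drift of $(m,z)$ then differs from (\ref{skew}) by at most
\begin{equation}
L\sqrt\alpha+Lr^{3/2}\sqrt{\log(1/r)}. \label{error}
\end{equation}

The martingale part of $(m,z)$ is $N^{-1}\sum_i(\xi_i,\xi'_i)\mathcal M_i$, where $\mathcal M_i$ is the martingale part of $s_i$. Up to time $t_1$ we have $|\mathcal M_i|\le2+4t_1$. Fix a unit vector $v$, and put $a_i=v\cdot(\xi_i,\xi_i')$, so that $\|a\|\le L$. The terms with $|a_i|>H$ contribute at most $L/H$ to the component along $v$. Choose $H$ so that this is at most $r^2/4$. The other terms form a martingale with jumps at most $2H/N$, occurring at total rate at most $2N$. It stays below $r^2/4$ in absolute value, except with probability $e^{-c(r)N}$. The unit sphere has a $\frac12$--net with at most $5^{\alpha N}$ points. For $\alpha$ small in terms of $r$, the whole martingale therefore has norm at most $r^2$ up to time $t_1$, except with exponentially small probability.

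Choose first $r$ and then $\alpha$ so small that (\ref{error}) and $r^2$ are small fractions of $r$. Apply Gronwall's inequality up to the first exit from the $2Kr$--neighborhood of the orbit. It shows that a network starting within $r$ of the orbit follows it within $2Kr$ up to time $t_1$, and ends within $r$ of it. We iterate as before. Finally, the cue is independent of the $\xi_i'$. Except with exponentially small probability, it has $|z|\le L\sqrt\alpha<r/2$ and $|m-\theta p^\mu|<r/2$. Since $\theta p^\mu$ lies on the orbit, Theorem 2 follows.

\medskip

In conclusion, one depression probability, shared by all synapses and without any memory of its own, is enough to make a Hebbian network identify the class of a cue and then list its members. Within the range of Theorem 1, whether this is possible depends on the symmetry of the patterns, and not on the degree of their correlation. It also depends on the choice of flip rate, as is common out of equilibrium \cite{MD}. The results are existence statements. We have not estimated $T_0$, the pace or the width of the basins, and our tours pass close to the disordered state between two memories. It remains open which tours survive when $\Phi\le0$, or when $\zeta$ is required to increase with the activity.

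\end{document}
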